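# A converse theorem for dynamic consensus: tame anonymous protocols with uniform convergence locally compute generalized averages

Claude

*Autonomous unpublished manuscript*

***Abstract*— This manuscript asks which functions of the agents' signals can be tracked by dynamic consensus. We consider anonymous discrete-time protocols that send $d$ real numbers per message and know nothing about the size of the network. Their rules are continuous and tame (for instance, semialgebraic), their equilibria are exact, and their state converges at a rate that may be arbitrarily slow but is locally uniform in the signals. We prove that, near a dense set of operating points and near all their replications, the tracked function is determined by at most $d$ strongly monotone equations of the form $\sum_i G(\theta,u_i)=0$. The distributed alternating direction method of multipliers (ADMM) solves such equations at a linear rate with the same message size, so it is locally universal in this class. For analytic objective functions, this gives a necessary and sufficient condition for local solvability with $d$ numbers. It also follows that, for any $d$, no protocol in the class computes the maximum or the median, and that the only ordered weighted averages computable on all inputs are the multiples of the average.**

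## I. INTRODUCTION

In the *dynamic consensus problem*, each agent of a network measures a time-varying signal, and all agents must follow one function of these signals by talking only to their neighbors. The theory is mature for the average [2], while other functions have mostly been treated one at a time.

Deplano, Bastianello, Franceschelli and Johansson [1] proposed a common recipe: write the function as the solution of a separable optimization problem, and run the distributed operator theoretical ADMM (DOT-ADMM) of [3], [4]. Their protocols send one number per message and need no identifiers, no initialization and no knowledge of the network size. They are stated to converge linearly for the average, the maximum and the median. It is natural to ask how far this recipe reaches, and whether a protocol built on another principle could reach further.

**Main contribution.** We answer both questions, locally in the signals, for anonymous size-independent protocols with continuous tame rules, exact equilibria and locally uniform convergence (Assumption 1 and Definition 1). No linearity, convexity or operator structure is assumed. Within this class:

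- Every protocol with messages in $\mathbb R^d$ computes, near a dense set of operating points, a *generalized average* of order at most $d$ (Theorem 1). No regularity of the objective function is assumed.
- DOT-ADMM tracks that generalized average at a linear rate with no larger messages. For analytic objective functions, this determines the least message size needed for local solvability (Corollary 1).
- The maximum, the median and every pairwise statistic with an analytic kernel of infinite rank are out of reach for all $d$. So is every ordered weighted average that is not a multiple of the average, if it must be computed on all inputs (Corollary 2).

The last item conflicts with the maximum and median cases of [1, Theorem 1]. Section V-B gives a three-agent counterexample to those cases.

**Related literature.**

*(Protocols)* - Cortés [7] studied consensus on general functions of the initial states. For the dynamic maximum, the protocols in [6] either have a steady-state error or use a state that grows with a known bound on the diameter. The approach of [1] was extended to open networks in [5]. Linear tracking by ADMM is known for smooth strongly convex costs [17].

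*(Computability)* - The closest earlier work is by Hendrickx, Olshevsky and Tsitsiklis [8]. For finitely many input values, they show that anonymous finite automata can compute only functions of the input frequencies, and they give an approximate converse. With unbounded memory and messages, all such functions are computable even in dynamic networks [9]. These results do not describe what a fixed number of real variables can compute.

*(Normal forms)* - Canonical forms are known for distributed optimization algorithms that are linear apart from gradient evaluations [10], [11]. There the separable problem is given. Here its existence is the conclusion.

*(Techniques)* - Covering a ring by a longer one goes back to Angluin [12], and splicing two rings is used for lower bounds in [13]. Rank bounds on the number of real messages are due to Abelson [14]. The convexity of level sets plays a role in elicitation complexity [15] similar to its role in Lemma 4. Generalized averages are functions of M-estimators [16].

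**Structure of the paper.** Section II collects notation and facts on tame sets. Section III defines the class of protocols and shows that DOT-ADMM tracks generalized averages. Section IV proves the converse, and Section V applies it.

## II. NOTATION AND PRELIMINARIES

### A. Networks and inputs

A network is a connected undirected graph with at least three agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $\eta_i$, and numbers its own links in an arbitrary order.

The *replication* $\boldsymbol u^{[m]}\in\mathbb R^{mn}$ consists of $m$ copies of $\boldsymbol u\in\mathbb R^n$. We view any $\boldsymbol v\in\mathbb R^{mn}$ as $m$ *blocks* of length $n$, with entries $v_{l,i}$.

For $n\ge3$, the *box* $\mathcal B(\boldsymbol u,\varepsilon)$ contains all vectors $\boldsymbol v$ such that, after a permutation, $\|\boldsymbol v-\boldsymbol u^{[m]}\|_\infty<\varepsilon$ for some $m\ge1$. Thus a box contains inputs for arbitrarily large networks, and it is closed under concatenation.

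### B. Tame sets and generic points

A set or map is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This includes piecewise affine and semialgebraic maps, exponentials, logarithms, and restrictions of analytic maps to compact cubes. Tameness is preserved by first-order constructions, such as composition, minimization and solving equations.

We use the following facts from [18, Ch. 4] and [19]. A tame set is a finite union of analytic cells, which are connected analytic manifolds. A nonempty tame set $\mathcal X$ satisfies $\dim(\overline{\mathcal X}\setminus\mathcal X)<\dim\mathcal X$. The fiber dimension of a tame map is definable, and if all nonempty fibers have dimension $j$, then the domain has dimension $j$ more than the image.

Given finitely many tame maps, fix a *countable* family $\mathcal D$ of tame sets that contains their graphs and is closed under first-order constructions with rational coefficients. We also require it to contain an analytic cell decomposition of each member. Define
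$$\operatorname{rk}(x)=\min\{\dim\mathcal X: x\in\mathcal X\in\mathcal D\}.$$
Let $\operatorname{Loc}(x)$ be the germ at $x$ of a cell in $\mathcal D$ that attains this minimum. The following standard properties hold.

- **(G1)** If $x\in\mathcal Y\in\mathcal D$, then $\mathcal Y$ contains $\operatorname{Loc}(x)$. If also $\dim\mathcal Y=\operatorname{rk}(x)$, the two coincide near $x$.
- **(G2)** The dimension of $\mathcal Y\in\mathcal D$ is the largest rank of its points.
- **(G3)** A map $g$ with graph in $\mathcal D$, defined at $x$, is an analytic submersion from $\operatorname{Loc}(x)$ to $\operatorname{Loc}(g(x))$.

Indeed, a failure of (G1) would put $x$ in a frontier of dimension below $\operatorname{rk}(x)$. Property (G2) holds because countably many sets of lower dimension cannot cover a cell. For (G3), cell decomposition and (G1) show that $g$ is analytic and of constant rank on $\operatorname{Loc}(x)$. That rank cannot be below $\operatorname{rk}(g(x))$, since the image of a small neighborhood belongs to $\mathcal D$ and contains $g(x)$.

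## III. PROBLEM STATEMENT

An *objective function* $F$ assigns a real number to each input vector and is invariant under permutations of the entries. Agent $i$ has a signal $u_i(k)\in\mathbb R$, a finite-dimensional state $z_i$ and an output $x_i$. A *protocol with message size $d$* has the form
$$
\begin{aligned}
(y_{i\to j}(k))_{j\in\mathcal N_i}&=\mathsf M_{\eta_i}(z_i(k-1),u_i(k)),\qquad y_{i\to j}(k)\in\mathbb R^d,\\
z_i(k)&=\mathsf T_{\eta_i}\big(z_i(k-1),u_i(k),(y_{j\to i}(k))_{j\in\mathcal N_i}\big),\\
x_i(k)&=\mathsf H_{\eta_i}(z_i(k-1),u_i(k)).
\end{aligned}\tag{1}
$$

**Assumption 1:** *The rules $\mathsf M_\eta,\mathsf T_\eta,\mathsf H_\eta$ are continuous and tame, and they depend on the network only through the degree $\eta$.*

**Definition 1:** *A protocol* solves *the consensus problem for $F$ on a box $\mathcal B$ if the following hold on every network, for every constant input $\boldsymbol u\in\mathcal B$ of matching length.*

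- **(P1)** *An equilibrium exists, and at every equilibrium all outputs equal $F(\boldsymbol u)$.*
- **(P2)** *If the network starts at an equilibrium for $\boldsymbol u$ and is run with a constant input $\boldsymbol v$, its state converges, uniformly over $\boldsymbol v$ in a neighborhood of $\boldsymbol u$.*

Property (P1) holds whenever the protocol converges to a correct equilibrium from every initial state. Property (P2) follows from a linear rate whose constants do not depend on the input. It also allows any slower rate, with any dependence on the graph.

### A. Generalized averages

**Definition 2:** *A* generalized average of order $r$ *is a function $h(\theta(\boldsymbol u))$, where $\theta(\boldsymbol u)\in\mathbb R^r$ is the unique solution of*
$$\sum_i G(\theta,u_i)=0.\tag{2}$$
*Here $G:\mathbb R^r\times\mathbb R\to\mathbb R^r$ and $h:\mathbb R^r\to\mathbb R$ are tame and Lipschitz, and $G(\cdot,s)$ is strongly monotone, uniformly in $s$. Order zero means a constant.*

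For $r=1$, eq. (2) minimizes a sum of smooth strongly convex costs. For any $r$, DOT-ADMM with parameters $\alpha\in(0,1)$ and $\rho>0$ reads
$$
\begin{aligned}
&G(\theta_i(k),u_i(k))+\rho\eta_i\theta_i(k)=\textstyle\sum_{j\in\mathcal N_i}z_{ij}(k-1),\qquad x_i(k)=h(\theta_i(k)),\\
&z_{ij}(k)=(1-\alpha)z_{ij}(k-1)+\alpha\big(2\rho\theta_j(k)-z_{ji}(k-1)\big).
\end{aligned}\tag{3}
$$
The proof of the next result follows the scheme of [1], [4].

**Proposition 1:** *Let $F$ be a generalized average of order $r$. Protocol (3) has message size $r$, satisfies Assumption 1, and solves the consensus problem for $F$ on all inputs. On each network there are $C>0$ and $\mu\in(0,1)$ such that all signals with increments at most $\sigma$ give*
$$\max_i|x_i(k)-F(\boldsymbol u(k))|\le C(\mu^k\Delta+\sigma),\tag{4}$$
*where $\Delta$ is the distance of $\boldsymbol z(0)$ from the equilibria for $\boldsymbol u(0)$.*

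*Proof:* By strong monotonicity, $\theta_i$ is a tame Lipschitz function of the local state and input, and $\theta(\boldsymbol u)$ is Lipschitz. Fix $\boldsymbol u$, and let a tilde denote the difference between the quantities computed from two states. Then
$$\sum_{i,j}\|2\rho\tilde\theta_i-\tilde z_{ij}\|^2=\|\tilde{\boldsymbol z}\|^2-4\rho\sum_i\langle\tilde\theta_i,\tilde G_i\rangle\le\|\tilde{\boldsymbol z}\|^2,$$
so the update is $\alpha$-averaged.

Its fixed-point residual is $\alpha R$, where $R_{ij}=z_{ij}+z_{ji}-2\rho\theta_j$. We have
$$R_{ij}-R_{ji}=2\rho(\theta_i-\theta_j),\qquad \sum_{i,j}R_{ij}=2\sum_iG(\theta_i,u_i).$$
Connectedness and strong monotonicity give $\|\theta_i-\theta(\boldsymbol u)\|=O(\|R\|)$. Hence the equilibria are exactly the solutions of
$$z_{ij}+z_{ji}=2\rho\theta(\boldsymbol u),\qquad \sum_jz_{ij}=G(\theta(\boldsymbol u),u_i)+\rho\eta_i\theta(\boldsymbol u),$$
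and any state violates these equations by $O(\|R\|)$.

This linear system is solvable, because it asks for a flow whose prescribed divergences sum to zero. Its matrix is fixed and its right-hand side is Lipschitz in $\boldsymbol u$. So the distance from the equilibria is at most $\gamma\|\alpha R\|$, with $\gamma$ independent of $\boldsymbol u$, and a change of input moves the set of equilibria by $O(\sigma)$.

By averagedness, each step reduces the squared distance by at least $\frac{1-\alpha}{\alpha}\|\alpha R\|^2$. The distance therefore contracts by a fixed factor $\mu<1$, which gives (4). For constant inputs the step lengths decay geometrically, which gives (P2). ■

## IV. A CONVERSE THEOREM FOR DYNAMIC CONSENSUS

Throughout this section, a protocol with message size $d$ satisfies Assumption 1 and solves the consensus problem for $F$ on a box $\mathcal B$. The center of $\mathcal B$ has length $n_0$, and $\mathcal D$ is generated by the rules for degree two.

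Fix an integer $\nu\ge1$, and call an integer *admissible* if it is coprime to $\nu$. Theorem 1 uses only $\nu=1$. Other values are needed in Corollary 2.

### A. Equilibria of rings

We use rings in which every agent lists its predecessor first and its successor second. At an equilibrium, each link carries one message in each direction. We call this pair its *value* $a\in\mathbb R^{2d}$.

For a scalar input $s$, write $a\xrightarrow{s}b$ if some agent state is at rest, with input $s$, between links of values $a$ and $b$. This means that it sends its own halves of $a$ and $b$, and is unchanged on receiving the other halves. Extend the notation to words of inputs by composition. Closed walks of length at least three are exactly the equilibria of rings.

Traversing a closed walk $m$ times shows, by (P1), that $F(\boldsymbol u^{[m]})=F(\boldsymbol u)$. We also have the following two facts.

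- *Splicing.* If two equilibria with inputs in $\mathcal B$ share a link value, then $F$ agrees on their inputs. Indeed, the two walks join into one closed walk in which every agent keeps its output.
- *Persistence.* Every neighborhood of an equilibrium contains an equilibrium for each sufficiently close input. Indeed, the limit in (P2) is an equilibrium, and it is continuous in $\boldsymbol v$ as a uniform limit of continuous maps.

**Definition 3:** *A* chart *consists of analytic maps $P(\theta,\varphi,\xi,\varphi')\in\mathbb R^n$ and $h(\theta)\in\mathbb R$, defined on products of open balls around the origin. Here $n/n_0$ is an admissible integer, $\theta\in\mathbb R^q$, the variables $\varphi,\varphi'$ range over the same ball in $\mathbb R^f$, and $q+f\le2d$. The maps*
$$\Pi_m(\theta,c)=\big(P(\theta,\varphi_l,\xi_l,\varphi_{l+1})\big)_{l\in\mathbb Z_m},\qquad c=(\varphi_l,\xi_l)_{l\in\mathbb Z_m},$$
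*must satisfy:*

- **(C1)** *For every $m$, $\Pi_m(\theta,c)\in\mathcal B$ and $F(\Pi_m(\theta,c))=h(\theta)$.*
- **(C2)** *For every admissible $m$, the differential $D\Pi_m$ is onto at some point, and hence almost everywhere.*

The variable $\theta$ is shared by the whole ring, while $\varphi$ changes from block to block, like a flow.

**Lemma 1 (Existence):** *A chart exists.*

*Proof:* Consider all ring equilibria whose input lies in $\mathcal B$ and has length an admissible multiple of $n_0$. Mark two distinct links, with values $a$ and $b$. Since $\operatorname{rk}(a,b)\le4d$, we can choose the equilibrium and the links to maximize this rank. Write the equilibrium as $a\xrightarrow{w}b\xrightarrow{w'}a$. Choose open cubes $\mathcal Q\ni w$ and $\mathcal Q'\ni w'$ with rational vertices such that $\mathcal Q\times\mathcal Q'\subset\mathcal B$. Let $\mathcal Z\in\mathcal D$ represent $\operatorname{Loc}(a,b)$.

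*Step 1: generic words.* Let
$$\mathcal W=\{(a_1,w_1,b_1):(a_1,b_1)\in\mathcal Z,\ w_1\in\mathcal Q,\ a_1\xrightarrow{w_1}b_1\}.$$
By (G1), after shrinking $\mathcal Z$, all fibers of $\mathcal W$ over $\mathcal Z$ are nonempty and have the same dimension $j$.

Replace $w$ by a point of the fiber over $(a,b)$ that avoids all fibers over $(a,b)$, of dimension below $j$, of sets in $\mathcal D$. There are only countably many such fibers. A set in $\mathcal D$ containing $(a,w,b)$ now has a fiber of dimension at least $j$ over $(a,b)$, and hence over $\operatorname{Loc}(a,b)$ by (G1). So $\operatorname{rk}(a,w,b)=\dim\mathcal Z+j=\dim\mathcal W$.

By (G1) and (G3), near $(a,w,b)$ the set $\mathcal W$ is an analytic manifold and its projection to $\mathcal Z$ is a submersion. Do the same for $w'$ and the set $\mathcal W'$ of return words in $\mathcal Q'$.

*Step 2: longer rings produce no new pairs.* Fix an admissible $m$, and consider all closed walks
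$$a_1\to b_1\to a_2\to\dots\to b_m\to a_1\tag{5}$$
whose words lie alternately in $\mathcal Q$ and $\mathcal Q'$. The set of pairs $(a_i,b_j)$ occurring in such walks belongs to $\mathcal D$ and contains $(a,b)$. By maximality and (G2), its dimension is $\operatorname{rk}(a,b)$. By (G1), it coincides with $\mathcal Z$ near $(a,b)$.

Consequently, near $(a,b)$,
$$(a_1,b_1),\ (a_2,b_1),\ (a_2,b_2)\in\mathcal Z\quad\Longrightarrow\quad(a_1,b_2)\in\mathcal Z.\tag{6}$$
To see this, use the walk $a_1\to b_1\to a_2\to b_2\to a_2\to b_1\to a_1$, which exists by Step 1. Append loops $a_1\to b_1\to a_1$ until the number of blocks is admissible.

*Step 3: coordinates.* By (G3), $\mathcal Z$ projects submersively to $\operatorname{Loc}(a)$ and to $\operatorname{Loc}(b)$. Let $\Theta\subset\operatorname{Loc}(a)$ be an analytic submanifold through $a$, transversal and of complementary dimension to $\{a_1:(a_1,b)\in\mathcal Z\}$.

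By the implicit function theorem, each $b_1\in\operatorname{Loc}(b)$ has a unique nearby $\vartheta(b_1)\in\Theta$ with $(\vartheta(b_1),b_1)\in\mathcal Z$. Choose an analytic map $g$ with $g(a)=b$ and $(a_1,g(a_1))\in\mathcal Z$, and put $\theta=\vartheta\circ g$. By (6),
$$(a_1,b_1)\in\mathcal Z\iff\theta(a_1)=\vartheta(b_1).$$
The map $\theta$ is the identity on $\Theta$, so both $\theta$ and $\vartheta$ are submersions. We may therefore use coordinates $a_1=(\theta,\varphi)$ and $b_1=(\theta,\beta)$, with $q+f=\operatorname{rk}(a)\le2d$.

By Step 1, the words of $\mathcal W$ and $\mathcal W'$ have analytic parametrizations $w(\theta,\varphi,\beta,\xi')$ and $w'(\theta,\beta,\varphi',\xi'')$. Let $P=(w,w')$ and $\xi=(\beta,\xi',\xi'')$.

*Step 4: verification.* Each $\Pi_m(\theta,c)$ is the input of a walk (5). This walk shares a link value with the one-block walk whose input is $P(\theta,\varphi_1,0,\varphi_1)$. The latter shares its $b$-link with the walk whose input is $P(\theta,0,0,0)$. Splicing gives (C1), with $h(\theta)=F(P(\theta,0,0,0))$.

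Splicing also shows that the output of a one-block walk is a function of its value $a_1$. This function has its graph in $\mathcal D$, so $h$ is analytic by (G3).

Finally, let $m$ be admissible. By persistence, every input close to $\Pi_m(0)$ has an equilibrium (5) with all $a_l$ close to $a$ and all $b_l$ close to $b$. By Step 2, its pieces lie in $\mathcal W$ and $\mathcal W'$. So the image of $\Pi_m$ has nonempty interior, and Sard's theorem gives (C2). ■

The next lemma makes one point regular for all ring sizes at once.

**Lemma 2 (Regularity):** *There is a chart such that $P(0)$ has distinct entries and $D\Pi_m(0)$ is onto for every admissible $m$. In particular, $F$ is analytic near $P(0)^{[m]}$ for these $m$.*

*Proof:* Given an admissible $M$ and a point $(\theta,c)$ in the domain of $\Pi_M$, we can *regroup*. That is, we treat $M$ consecutive blocks as one, absorb $\varphi_2,\dots,\varphi_M$ into $\xi$, and move the origin to $(\theta,c)$. The result is a chart with the same $q$ and $f$.

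The left kernel of $D_c\Pi_m$ consists of the $m$-periodic sequences of row vectors $\omega_l$ satisfying
$$\omega_lP^l_\xi=0,\qquad \omega_{l-1}P^{l-1}_{\varphi'}+\omega_lP^l_\varphi=0.\tag{7}$$
Subscripts of $P$ denote partial derivatives, and the superscript indicates the block. Wherever $D\Pi_m$ is onto, this kernel has dimension at most $q$.

*Step 1: after regrouping, (7) at the origin has no nonzero finitely supported solution on $\mathbb Z$.* Along a sequence of blocks, define subspaces of $\mathbb R^f$ by $\mathcal X_0(l)=\{0\}$ and
$$\mathcal X_{j+1}(l)=\{\omega P^l_{\varphi'}:\ \omega P^l_\xi=0,\ \ \omega P^l_\varphi\in\mathcal X_j(l-1)\}.$$
They increase with $j$, and $\mathcal X_j(l)$ depends on a window of $j$ blocks. Its dimension is a difference of ranks of analytic matrices, so it has the same value $\kappa_j$ for almost all parameters. Choose $j\le f$ with $\kappa_j=\kappa_{j+1}$.

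Take an admissible $M\ge f+2$, and extend an $M$-block point $(\theta,c)$ periodically. The parameters of any window of at most $f+1$ blocks are distinct coordinates of $(\theta,c)$. So for almost every $(\theta,c)$, all the matrices just mentioned have maximal rank on all these windows. The same holds for the matrix of system (7) restricted to sequences supported on such a window. Fix such a point. Then $\mathcal X_j(l)=\mathcal X_{j+1}(l)$ for all $l$, and the recursion gives $\mathcal X_{j'}(l)=\mathcal X_j(l)$ for all $j'\ge j$.

Suppose that (7) has a finitely supported solution here, with last nonzero term $\omega_l$. Then $\omega_lP^l_{\varphi'}=0$ and $\omega_lP^l_\varphi\in\mathcal X_j(l-1)$. So there is a nonzero solution supported on $j+1$ consecutive blocks. Since the rank on this window is maximal, every window of $j+1$ blocks supports such a solution, for all parameters. Disjoint windows then give $\lfloor m/(j+1)\rfloor$ independent kernel vectors at every point of the domain of $\Pi_m$. For large admissible $m$ this contradicts (C2). Regroup at the chosen point.

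*Step 2: removal of resonances.* Consider the matrix
$$E(\zeta)=[\,P_\varphi+\zeta P_{\varphi'},\ P_\xi\,],\qquad\zeta\in\mathbb C,$$
evaluated at the origin. A polynomial left null vector would be a finitely supported solution of (7). Hence $E(\zeta)$ has full row rank except at finitely many points. Let $M$ be the least common multiple of the orders of those exceptional points that are roots of unity of admissible order.

Let $E_{\theta,c}(\zeta)$ be the corresponding matrix after regrouping $M$ blocks at $(\theta,c)$. Let $\zeta\ne1$ be a root of unity of admissible order. The left kernel of $E_{0,0}(\zeta)$ consists of the solutions of (7) with $\omega_{l-M}=\zeta\omega_l$. If this kernel were nonzero, it would contain an eigenvector of the shift, with $\omega_{l-1}=\tau\omega_l$ and $\tau^M=\zeta$. Then $\tau$ would be an exceptional point of admissible order, so $\tau^M=1$, a contradiction.

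By analyticity, for almost every $(\theta,c)$, the matrix $E_{\theta,c}(\zeta)$ has full row rank for all these countably many $\zeta$. By (C2), we can also require that $D\Pi_M(\theta,c)$ is onto and that $\Pi_M(\theta,c)$ has distinct entries. Regroup at such a point.

For admissible $m$, the left kernel of the new $D\Pi_m(0)$ is shift invariant. If it were nonzero, it would contain a complex eigenvector of the shift, whose eigenvalue is an $m$-th root of unity. Eigenvalues other than $1$ have just been excluded. The eigenvalue $1$ is excluded because $D\Pi_1(0)$ is onto.

Thus $\Pi_m$ has an analytic local right inverse, and (C1) shows that $F$ is analytic near $P(0)^{[m]}$. ■

### B. Additive structure

From now on $\nu=1$, and we use the chart of Lemma 2. Put $\boldsymbol u(\theta)=P(\theta,0,0,0)$. Call $\theta$ *good* if $D\Pi_m(\theta,0)$ is onto for all $m$. By Lemma 2 and analyticity, almost every $\theta$ is good.

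A *relation at $\theta$* is a tuple $(\psi_1,\dots,\psi_n)$, where $\psi_i$ is a formal power series in $s-u_i(\theta)$ without constant term, such that
$$\sum_{l,i}\psi_i\big(\Pi_m(\theta,c)_{l,i}\big)=0\quad\text{for every }m,\tag{8}$$
as a formal power series in $c$. Relations are the additive conservation laws of the chart.

**Lemma 3 (Relations):** *There are a good point $\theta_0$, an integer $r\le d$, and maps $\psi_i(\theta,s)\in\mathbb R^r$, analytic near $(\theta_0,u_i(\theta_0))$, with the following properties. For every $\theta$ near $\theta_0$, their $r$ components form a basis of the relations at $\theta$. The entries of $\boldsymbol u(\theta_0)$ are distinct. At $(\theta_0,\boldsymbol u(\theta_0))$, the matrices*
$$\Lambda=[\,\partial_s\psi_1,\dots,\partial_s\psi_n\,]\qquad\text{and}\qquad\textstyle\sum_i\partial_\theta\psi_i$$
*both have rank $r$.*

*Proof:* Take $m=2q+1$. The left kernel of $D_c\Pi_m(0)$ is shift invariant and has dimension at most $q$. By the Cayley–Hamilton theorem, an element that vanishes on $q$ consecutive blocks is zero. This has two consequences.

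First, blocks $1,\dots,q+1$ of $\Pi_m$ form a submersion in $c$ at the origin. So there is an analytic map $c(\theta,\boldsymbol s)$, with $c(\theta,\boldsymbol u(\theta))=0$, for which blocks $1,\dots,q$ equal $\boldsymbol u(\theta)$ and block $q+1$ equals $\boldsymbol s$. Second, the rows of $D_c\Pi_m$ outside blocks $1,\dots,q$ are independent near the origin, so they have an analytic right inverse.

Let $\psi$ be a relation at a small $\theta$, and put $\lambda=(\psi_i'(u_i(\theta)))_i$. Differentiating (8) shows that the row vector with entries $\psi_i'(\Pi_m(\theta,c)_{l,i})$ annihilates $D_c\Pi_m$. Substitute $c=c(\theta,\boldsymbol s)$. The first $q$ blocks of this row vector become $\lambda$, and the right inverse determines the others. In particular,
$$(\psi_i'(s_i))_i=\lambda\,C(\theta,\boldsymbol s),$$
for an analytic matrix $C$ that does not depend on $\psi$. Set $s_j=u_j(\theta)$ for $j\ne i$ and integrate in $s_i$. This gives $\psi_i(s)=\lambda\chi_i(\theta,s)$, where $\chi_i$ is a fixed analytic column vector.

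So relations converge and are determined by $\lambda$. A vector $\lambda$ occurs exactly when the tuple $(\lambda\chi_i)_i$ satisfies (8) and has derivative vector $\lambda$. These are countably many linear equations in $\lambda$, with coefficients analytic on one ball of values of $\theta$. Their rank is maximal on a nonempty open set. Choose a good $\theta_0$ in this set, small enough that $\boldsymbol u(\theta_0)$ has distinct entries. Near $\theta_0$ the solution space has an analytic basis, of some size $r$, and $\Lambda$ has rank $r$.

The rows of $\Lambda$ lie in the left kernel $\mathcal K$ of $D_c\Pi_1(\theta_0,0)$, which has dimension at most $q$. The map $\omega\mapsto\omega P_\varphi$ is injective on $\mathcal K$. Otherwise some nonzero $\omega$, placed on any single block, would solve (7), giving $m$ independent solutions for every $m$. Therefore
$$r\le\min\{q,f\}\le d.$$

Finally, differentiate the identity $\sum_i\psi_i(\theta,\Pi_1(\theta,c)_i)=0$ at $(\theta_0,0)$. This gives
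$$\big[\,\textstyle\sum_i\partial_\theta\psi_i,\ 0\,\big]=-\Lambda\,D\Pi_1(\theta_0,0).$$
The right-hand side has rank $r$ because $\theta_0$ is good. ■

A chart may also impose constraints that are not additive. The next lemma shows that they cannot affect $F$.

**Lemma 4 (Sufficiency of the relations):** *Let $\theta$ be good and close to $\theta_0$, and let $m\ge1$. Then $F(\boldsymbol v)=h(\theta)$ for all $\boldsymbol v$ near $\boldsymbol u(\theta)^{[m]}$ that satisfy*
$$\sum_{l,i}\psi_i(\theta,v_{l,i})=0.\tag{9}$$

*Proof:* For $\boldsymbol v$ with any number $m$ of blocks, define the array of moments
$$p(\boldsymbol v)_{ij}=\frac1m\sum_l\big(v_{l,i}-u_i(\theta)\big)^j,\qquad 1\le i\le n,\quad j\ge1.$$
Since $\theta$ is good, $F$ is analytic at $\boldsymbol u(\theta)^{[m]}$. It is also symmetric in $v_{1,i},\dots,v_{m,i}$ for each $i$. So its Taylor polynomial of degree below $K$ is a polynomial in the $p_{ij}$ with $j<K$. This representation is unique when $m\ge K$. By invariance under replication, the same polynomial works for every $m$.

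Let $\boldsymbol v(t)$ be an analytic curve with $\boldsymbol v(0)=\boldsymbol u(\theta)^{[m]}$, and expand
$$p(\boldsymbol v(t))=\sum_{e\ge1}t^e\pi_e(\boldsymbol v).$$
The array $\pi_e(\boldsymbol v)$ is supported on $j\le e$. We call $\boldsymbol v$ a *chart curve* if $\boldsymbol v(t)=\Pi_m(\theta,c(t))$, with $c$ analytic and $c(0)=0$. Let $\mathcal S_e$ be the span of the arrays $\pi_e$ over all chart curves and all $m$. The lemma follows from two claims:

a) If $\pi_e(\boldsymbol v)\in\mathcal S_e$ for all $e<K$, then $F(\boldsymbol v(t))=h(\theta)+O(t^K)$.

b) The spaces $\mathcal S_e$ increase with $e$. Their union consists of the finitely supported arrays annihilated by all relations, under the pairing of an array with the coefficients of a tuple of series.

Indeed, suppose that the curve $\boldsymbol v(t)$ satisfies (9). By b), each $\pi_e(\boldsymbol v)$ lies in the union. Given $K$, choose $L$ such that $\pi_e(\boldsymbol v)\in\mathcal S_L$ for all $e<K$. The curve $\boldsymbol v(t^L)$ then satisfies the hypothesis of a) with $KL$ in place of $K$. Hence $F(\boldsymbol v(t))=h(\theta)+O(t^K)$ for every $K$, and $F$ is constant along the curve. By the rank condition on $\Lambda$, eq. (9) defines an analytic manifold, and such curves cover a neighborhood of $\boldsymbol u(\theta)^{[m]}$ in it.

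*Proof of claim a):* The first $K$ Taylor coefficients of $F(\boldsymbol v(t))$ are given by a polynomial map of $(\pi_1,\dots,\pi_{K-1})$ that does not depend on $m$. By (C1), this map is constant on the set $\mathcal C$ of tuples obtained from chart curves. The set $\mathcal C$ contains zero.

The closure of $\mathcal C$ is convex. To see this, take two chart curves whose first flow coordinates are $\varphi_1(t)$ and $\bar\varphi_1(t)$. Traverse each of them many times, and join the two runs by the blocks $P(\theta,\varphi_1,0,\bar\varphi_1)$ and $P(\theta,\bar\varphi_1,0,\varphi_1)$. The result is a chart curve, and the weight of the two extra blocks tends to zero.

A polynomial that is constant on a convex set containing zero is constant on its linear span. Rescaling $t$ by $\tau$ multiplies $\pi_e$ by $\tau^e$, so the span of $\mathcal C$ is $\mathcal S_1\oplus\dots\oplus\mathcal S_{K-1}$. This proves a).

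*Proof of claim b):* Given any tuple of series, let $Y_m(c)$ be the left-hand side of (8). The tuple annihilates $\mathcal S_e$ exactly when the coefficient of $t^e$ in $Y_m(c(t))$ vanishes for all $m$ and all curves $c$.

This is equivalent to every $Y_m$ having no terms of degree at most $e$. One direction is immediate. For the other, let $Y$ be the lowest nonzero homogeneous part of some $Y_m$, of degree $j\le e$. If $j=e$, use a straight line. If $j<e$, use $c(t)=tc_1+t^{e-j+1}c_2$. The coefficient of $t^e$ is then affine in $c_2$, with linear part $DY(c_1)c_2$, so it is nonzero for some choice.

The annihilators therefore decrease with $e$, and their intersection is the space of relations. Tuples of series form the full algebraic dual of the space of finitely supported arrays. So every subspace of arrays is recovered from its annihilator, which proves b). ■

### C. Main result

**Theorem 1:** *Consider a protocol with message size $d$ that satisfies Assumption 1 and solves the consensus problem for $F$ on a box $\mathcal B$. Then there are an input $\boldsymbol u^*\in\mathcal B$ with distinct entries and a generalized average $F^*$ of order $r\le d$ such that:*

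i) *the maps $G$ and $h$ defining $F^*$ are analytic near the points $(\theta(\boldsymbol u^*),u_i^*)$ and $\theta(\boldsymbol u^*)$, and $F^*$ is analytic on a box $\mathcal B(\boldsymbol u^*,\delta)\subset\mathcal B$;*

ii) *for every $m\ge1$, $F=F^*$ in a neighborhood of $(\boldsymbol u^*)^{[m]}$;*

iii) *if $F$ is analytic on $\mathcal B$, then $F=F^*$ on all of $\mathcal B(\boldsymbol u^*,\delta)$.*

The theorem applies to every smaller box, so the points $\boldsymbol u^*$ are dense in $\mathcal B$ up to replication. The same $F^*$ serves all $m$, but the neighborhood in ii) may depend on $m$. Together with Proposition 1, the theorem gives the following characterization.

**Corollary 1:** *Let $F$ be analytic on a box $\mathcal B$. The following are equivalent.*

i) *Some protocol satisfying Assumption 1, with message size $d$, solves the consensus problem for $F$ on some box contained in $\mathcal B$.*

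ii) *On some box contained in $\mathcal B$, $F$ is a generalized average of order at most $d$.*

iii) *On some box contained in $\mathcal B$, a DOT-ADMM protocol (3) with message size at most $d$ solves the consensus problem for $F$ and satisfies the tracking bound (4).*

*Proof of Theorem 1:* Use the objects of Lemma 3, and put $\boldsymbol u^*=\boldsymbol u(\theta_0)$. Fix $m$. Since $\Lambda$ has rank $r$, the solutions $(\theta,\boldsymbol v)$ of (9) near $(\theta_0,(\boldsymbol u^*)^{[m]})$ form an analytic manifold. It is parametrized by $\theta$ and $mn-r$ entries of $\boldsymbol v$, ranging over a product of balls.

By Lemma 4, the analytic function $F(\boldsymbol v)-h(\theta)$ vanishes on an open part of the fiber over each good $\theta$ near $\theta_0$. It therefore vanishes on that whole fiber. Good points are dense, so it vanishes identically.

It remains to put (9) in monotone form. Restrict $\theta$ to an $r$-dimensional affine subspace through $\theta_0$ on which $\sum_i\partial_\theta\psi_i$ is invertible, and take $\theta_0$ as its origin. Define
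$$J_i=\partial_\theta\psi_i(0,u_i^*),\qquad J=\frac1n\sum_iJ_i,\qquad R_i(\theta,s)=J^{-1}\big(\psi_i(\theta,s)-J_i\theta\big).$$
Then
$$\sum_{l,i}\big(\theta+R_i(\theta,v_{l,i})\big)=J^{-1}\sum_{l,i}\psi_i(\theta,v_{l,i}).\tag{10}$$

Both $R_i$ and $\partial_\theta R_i$ vanish at $(0,u_i^*)$. Choose a closed ball around $\theta=0$, and disjoint closed intervals around the $u_i^*$, on which $\|\partial_\theta R_i\|\le1/2$. Let $R=R_i$ on the $i$-th interval. Extend $R$ in $s$ linearly between the intervals and constantly beyond them. Extend $R$ and $h$ in $\theta$ by projecting onto the ball.

Then $G=\theta+R$ is tame, Lipschitz and strongly monotone with modulus $1/2$. Together with $h$, it defines a generalized average $F^*$ of order $r$.

For $\boldsymbol v\in\mathcal B(\boldsymbol u^*,\delta)$, the solution of (2) satisfies
$$\|\theta(\boldsymbol v)\|\le2\max_{l,i}\|R(0,v_{l,i})\|=O(\delta),$$
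uniformly in $m$. For small $\delta$ it lies inside the ball, so the implicit function theorem gives i). By (10), the pair $(\theta(\boldsymbol v),\boldsymbol v)$ solves (9), which gives ii). The identity theorem on each cube of radius $\delta$ gives iii). ■

## V. APPLICATIONS AND COMPARISON

### A. Specific objective functions

An *ordered weighted average* has the form $\sum_jw_{N,j}v_{(j)}$ on inputs of length $N$, where $v_{(1)}\le\dots\le v_{(N)}$ are the sorted entries. This family contains the three functions of [1], the trimmed means, the range and the Gini mean difference.

**Corollary 2:** *The following hold for protocols that satisfy Assumption 1 and solve the consensus problem in the sense of Definition 1.*

i) *No protocol solves it on any box for the maximum, the median, or any function that always returns one of its inputs.*

ii) *An ordered weighted average can be solved for on all inputs if and only if it is a constant multiple of the average.*

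iii) *Let $\kappa$ be symmetric and analytic on $\mathbb R^2$. The statistic $N^{-2}\sum_{i,j}\kappa(v_i,v_j)$ can be solved for on some box if and only if $\kappa$ has finite rank. In particular, the kernel $e^{-(s-s')^2}$ admits no protocol.*

iv) *On every box, the least message size for the variance is two.*

*Proof:* i) By Theorem 1, $F$ is analytic near $(\boldsymbol u^*)^{[3]}$. The maximum and the median are not differentiable there. An analytic function that always equals one of the coordinates must equal a single fixed coordinate. This contradicts the symmetry among the three copies of that entry.

ii) Suppose that a protocol exists. Invariance under replication makes $W(j/N)=w_{N,1}+\dots+w_{N,j}$ a well-defined function on the rationals in $[0,1]$.

Let $\boldsymbol u^*\in\mathbb R^n$ have distinct entries. If $F$ is analytic at $(\boldsymbol u^*)^{[m]}$, then it is linear near that point. By symmetry, its weights are then constant on each group of $m$ consecutive ranks.

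Lemma 2 with $\nu=1$ thus shows that $W$ extends to a continuous piecewise affine function, with breakpoints in $\frac1n\mathbb Z$ for some $n$. Apply Lemma 2 again, with $\nu=n$ and a box whose center has length $n+1$. Admissible $m$ are arbitrarily large, so the breakpoints also lie in $\frac1{n'}\mathbb Z$ for some $n'$ coprime to $n$. Hence $W$ is linear. The converse is Proposition 1.

iii) Implicit differentiation of (2) gives
$$\partial F^*/\partial v_{l,i}=\lambda(\boldsymbol v)\,\partial_sG(\theta(\boldsymbol v),v_{l,i}),$$
with $\lambda(\boldsymbol v)\in\mathbb R^r$. This derivative depends on the other blocks only through $(\lambda,\theta)\in\mathbb R^{2r}$. So the mixed Hessian between the two blocks of $(\boldsymbol u^*)^{[2]}$ has rank at most $2d$. It is a nonzero multiple of $[\partial_1\partial_2\kappa(u_i^*,u_j^*)]_{ij}$.

By density, the entries of $\boldsymbol u^*$ can approximate any finite subset of a fixed small interval. All minors of order $2d+1$ of the kernel $\partial_1\partial_2\kappa$ therefore vanish on that interval, and hence everywhere. Integrating shows that $\kappa$ has rank at most $2d+2$.

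Conversely, a kernel of finite rank gives a polynomial in finitely many averages of analytic functions. Boxes are bounded, so this is a generalized average on each box.

iv) Two numbers suffice, by taking $G=\theta-(s,s^2)$ on the bounded range of the box. Suppose that one number suffices. The variance has nonzero gradient at $\boldsymbol u^*$, so $r=1$ and $\{\boldsymbol v:\theta(\boldsymbol v)=\theta(\boldsymbol u^*)\}$ is locally a hypersurface.

For $\boldsymbol v$ on it, eq. (2) shows that $\boldsymbol u^*$, $\boldsymbol v$ and their concatenation have the same $\theta$, and hence the same variance. This forces $\boldsymbol v$ and $\boldsymbol u^*$ to have the same mean. But the mean and the variance have independent gradients at $\boldsymbol u^*$, so they cannot both be constant on a hypersurface. ■

### B. Comparison with the guarantees in [1]

Theorem 1 of [1] states a tracking error proportional to $\sigma$ for the average, the maximum and the median. For the average this agrees with Proposition 1.

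The description of the fixed points used in [1, eq. (15)] omits the local optimality conditions. For the maximum and the median, these conditions make the fixed points jump when two signals cross. The stated bound then fails.

**Proposition 2:** *Run the maximum or the median protocol of [1] on a path of three agents, with any $\alpha\in(0,1)$ and $\rho>0$. For every sufficiently small $\sigma>0$, there are bounded signals with increments at most $\sigma$ such that, from every initial state,*
$$\limsup_{k\to\infty}\max_i|x_i(k)-F(\boldsymbol u(k))|\ge\sqrt{\sigma/(8\alpha\rho)}.$$

*Proof:* Let agent 3 be the middle agent, with $u_3=-1$. Put $K=\lceil(8\alpha\rho\sigma)^{-1/2}\rceil$ and $A=K\sigma$. Let $\tau(k)$ be a triangular wave that moves between $-A$ and $A$ with increments $\pm\sigma$, and let $\tau_\pm=\max\{\pm\tau,0\}$. Take $(u_1,u_2)=(-\tau_+,-\tau_-)$ for the maximum and $(u_1,u_2)=(\tau_+,\tau_-)$ for the median. In both cases the objective is identically zero.

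Suppose that eventually $|x_i|<A$ for all $i$. Put $s_j=z_{3j}+z_{j3}$ and $\varphi_j=z_{3j}-z_{j3}$ for $j=1,2$. The updates are
$$s_j^+=(1-2\alpha)s_j+2\alpha\rho(x_j+x_3),\qquad\varphi_j^+=\varphi_j+2\alpha\rho(x_j-x_3).$$
So eventually $s_j=O(A)$, and $\varphi_j$ changes by at most $4\alpha\rho A$ per step.

Since $x_3>u_3$, the optimality condition of agent 3 gives $z_{31}+z_{32}=1+O(A)$. Hence $\varphi_1+\varphi_2=2+O(A)$. When $|u_j|=A$, the optimality condition of agent $j$ gives $\varphi_j=O(A)$ for the maximum and $\varphi_j=2+O(A)$ for the median.

Thus $\varphi_1$ changes by $2-O(A)$ during the $2K$ steps between two extremes of $\tau$. This requires $2-O(A)\le8\alpha\rho AK$. The right-hand side tends to $1$ as $\sigma\to0$, which is a contradiction. ■

Corollary 2 shows that a rate uniform in the signals cannot be recovered by changing the costs, sending more numbers, or replacing ADMM with another protocol satisfying Assumption 1. The maximum protocol of [1] does converge for each fixed input, so (P2) cannot be dropped from Theorem 1.

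## VI. CONCLUSIONS

For tame anonymous protocols with exact equilibria and locally uniform convergence, a separable problem is always present. Near a dense set of operating points, each such protocol computes a generalized average, which DOT-ADMM tracks at a linear rate with no larger messages.

The result is local. For objective functions that are not analytic, we have not shown that the neighborhoods in Theorem 1 can be chosen independently of the network size. The theorem also does not cover discontinuous rules, states that never settle, or agents that know a bound on the network size. A natural next problem is to classify the functions that become computable when the convergence rate may depend on the signals.
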